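# THE EXACT RANGE OF ROUNDING EXPONENTS FOR FIXED IRRATIONAL RELU TEACHERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A teacher that is fixed before the dyadic step $h$ is chosen must round well at all precisions at once. For one signed two-layer ReLU family, correlating the rounding bits inside each neuron is known to lower the optimal Gaussian loss from $h^4\log(1/h)$ to $h^4$. We determine how far this order and this gap can be improved. We consider bias-free teachers in dimension $d\ge2$ with bounded parameters, whose infinite-width limit is not carried by rational directions alone. The width grows before $h$ decreases. Put $\kappa^*=\max\{8,\,d(d+2)/(d-1)\}$. The product-law and scalar-marginal optima can have orders $\Theta(h^{\alpha_P})$ and $\Theta(h^{\alpha_S})$ if and only if $2<\alpha_P\le\alpha_S<\kappa^*$. In dimension three, the quartic exponent can therefore be raised to any number below eight, but not to eight. The obstruction holds along infinitely many steps, needs no smoothness, and survives arbitrary real outputs and affine correction. Each smaller exponent is attained at polynomial width by independent stochastic rounding of a specially designed signed teacher. Part of that teacher clusters at dyadic points, including the origin, although all its scalars are off-grid.

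## 1 INTRODUCTION

Rounding a ReLU neuron moves its activation boundary to a rational hyperplane. The resulting errors can cancel across a wide network. Anonymous (2027) exhibits such a cancellation for a fixed signed teacher in dimension three. Laws that keep each neuron's product stochastic-rounding (SR) distribution have optimal loss $\Theta(h^4\log(1/h))$, whereas laws that keep only the scalar marginals reach $\Theta(h^4)$. The matching quartic floor uses the geometry of that family. We ask which orders are possible when any bounded teacher may be chosen, provided it is chosen once for all steps.

We give the exact answer at the level of exponents. Limits carried by rational directions must be excluded, since some of them can be rounded with no mean error. Every other teacher meets an obstruction at the exponent $\kappa^*$, and every smaller exponent is attainable. The logarithmic gap between the two classes of laws can be widened to $h^{-\gamma}$ for any $\gamma<\kappa^*-2$.

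The lower bound rests on Diophantine approximation. An irrational direction comes close to infinitely many rational hyperplanes, and each of these is bordered by a strip free of grid directions. The upper bound starts from a target that avoids the wide strips. The main difficulty is then to make adjacent, unbiased rounding produce the good grid approximations of this target at every step simultaneously. We achieve this by adding neurons whose functions cancel but whose rounding biases are prescribed.

**Related work.** The model, the comparison classes, and the use of opposite signs at two hidden scales come from Anonymous (2027). Beuzeville et al. (2026) show that SR is exact in expectation at inputs where no gate can flip. Rescaling neurons before quantization is established practice (Nagel et al., 2019).

The closest approximation results concern fixed directions with free real outputs. The roughly $h^{-d}$ directions of a bounded grid have fill distance of order $h$ and separation of order $h^2$. For these directions, the upper bound of Liu et al. (2025) gives squared error $O(h^{d+2})$, and the lower bound of Mao and Xu (2025) gives $\Omega(h^{d+6})$. Both require Sobolev smoothness, which excludes planar teachers in dimension three. For $h^{-d}$ *quasi-uniform* directions, these works identify the saturation exponent $d(d+2)/(d-1)$, and Liu et al. (2026) prove inverse theorems in that setting. We show that the same exponent limits the highly nonuniform grid directions for targets that need not be smooth, and that actual rounding approaches it.

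Several tools are classical. Deleting resonant strips is the standard device of KAM theory (Pöschel, 2001). Combining unit steps with exact dilations is in the spirit of Erdős's (1946) characterization of the logarithm among additive functions. Cancelling bias between two scales is related to Richardson extrapolation.

## 2 COMPARISON CLASSES AND THE EXPONENT RANGE

Fix $d\ge2$, let $X\sim N(0,I_d)$, and write $\|\cdot\|_2$ for the Gaussian $L^2$ norm. A teacher is
$$f_m=\frac1m\sum_{j=1}^m s_j\sigma_{w_j},\qquad \sigma_w(X)=(w^\top X)_+ .$$
At level $b\ge1$ the step is $h=2^{-b}$. A *legal assignment* replaces every hidden coordinate and every $s_j$ by an adjacent point of $h\mathbb Z$, leaving grid values unchanged. Its loss is $\|\widehat f-f_m\|_2^2$. Scalar SR maps $t$ to $h\lfloor t/h+U\rfloor$, with $U$ uniform on $[0,1]$. All rounding is independent of $X$.

Table 1: The four losses, satisfying $L_*\le J_{\rm scalar}\le J_P\le J_{\rm SR}$.

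| Loss | Definition |
|---|---|
| $J_{\rm SR}$ | Expected loss under independent SR of all scalars |
| $J_P$ | Least expected loss when each neuron keeps its product-SR law |
| $J_{\rm scalar}$ | Least expected loss when each scalar keeps its SR law |
| $L_*$ | Least loss of a legal assignment |

**Fixed families.** A *teacher family* is a sequence of teachers with $m\to\infty$ that does not depend on $h$, has uniformly bounded $s_j$ and $w_j$, and converges in $L^2$. By weak compactness, its limit is $f_\nu=\int\sigma_w\,d\nu(w)$ for a finite signed measure $\nu$ of bounded support.

A loss $J$ has *order* $O(h^\alpha)$ if $\limsup_m J\le Ch^\alpha$ for all small dyadic $h$. It has order $\Theta(h^\alpha)$ if also $\liminf_m J\ge ch^\alpha$. Constants may depend on the family and the exponents, but never on $m$ or $h$.

**Directions.** Let $\mathbb P$ be the space of lines through the origin, with the angular metric. The *kink measure* $\bar\nu$ is the image of $|w|\,d\nu(w)$ in $\mathbb P$. With $\mathcal A$ the affine functions and $\tau=(d+2)/2$,
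$$\operatorname{dist}(f_\nu,\mathcal A)\asymp\|\bar\nu\|_{H^{-\tau}(\mathbb P)},\qquad \|f_\nu\|_2\asymp\|\bar\nu\|_{H^{-\tau}(\mathbb P)}+\Big|\int w\,d\nu\Big|.\tag{1}$$
Indeed, the odd part of $f_\nu$ is $\frac12X^\top\!\int w\,d\nu$. The even part $F$ is half the cosine transform of $\bar\nu$, whose eigenvalue at even spherical degree $\ell$ has modulus $\asymp(1+\ell)^{-\tau}$ (Bach, 2017, Appendix D.2). Homogeneity gives $(\mathbb EF)^2\le d^{-1}(\mathbb E|X|)^2\|F\|_2^2$, with a coefficient below one. Subtracting a constant therefore preserves the order of $\|F\|_2$. In particular, $f_\nu$ determines $\bar\nu$.

The *rank* of a line is the dimension of the smallest rational subspace containing it. A family is **irrational** if $|\bar\nu|$ gives positive mass to lines of rank at least two. This holds whenever $\bar\nu$ is nonzero and has no atoms, as for the family of Anonymous (2027). Define
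$$\kappa_k=\frac{k(k+2)}{k-1},\qquad \kappa^*=\max_{2\le k\le d}\kappa_k=\max\{8,\kappa_d\}.$$

**Theorem 1 (Exact range of rounding exponents).** *Let $d\ge2$.*

*(a) For each loss in Table 1, some irrational teacher family has order $O(h^\alpha)$ if and only if $\alpha<\kappa^*$.*

*(b) Some irrational teacher family has $J_P=\Theta(h^{\alpha_P})$ and $J_{\rm scalar}=\Theta(h^{\alpha_S})$ if and only if*
$$2<\alpha_P\le\alpha_S<\kappa^*.$$

*Both statements remain true when each rounded network receives its best affine correction.*

Part (a) follows from Theorems 2 and 3 below. Appendix A5 derives part (b). Irrationality cannot be dropped: a neuron parallel to $(1,\dots,1)$ has no mean error when all its hidden coordinates share one variable $U$.

## 3 WHY IRRATIONAL DIRECTIONS LIMIT THE ORDER

The lower bound discards adjacency, marginals and width. For $R\ge1$, put
$$E_b=\operatorname{dist}^2\Big(f_\nu,\ \mathcal A+\operatorname{span}\{\sigma_v:v\in\mathbb Z^d,\ |v|\le R2^b\}\Big).$$
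For large enough $R$, this space contains every legal network of the family at every level $b$. Each loss in Table 1 then has $\liminf_m J\ge E_b$, also after affine correction.

**Theorem 2 (Diophantine floor).** *Let $\nu$ be a finite signed measure of bounded support, let $R\ge1$, and let $2\le k\le d$.*

*(a) If $|\bar\nu|$ gives positive mass to lines of rank $k$, then $\limsup_b E_b/h^{\kappa_k}=\infty$.*

*(b) Suppose that, for some rational subspace $V$ of dimension $k$, the restriction of $\bar\nu$ to $\mathbb P(V)$ has a nonzero absolutely continuous part. Then*
$$\limsup_{b\to\infty}\frac{E_b}{h^{\kappa_k}\log^{3/(k-1)}(1/h)}=\infty .$$

Appendix A1 gives the proof. At infinitely many levels, a line of rank $k$ is at distance at least $r\asymp h^{k/(k-1)}$ from all grid lines. A mass $\mu$ in an empty ball of radius $r$ costs at least a multiple of $\mu^2r^3$. Spreading unit mass over $r^{-(k-1)}$ such balls still costs $r^{k+2}\asymp h^{\kappa_k}$. The proof must also handle signed cancellation and the fact that different lines are exposed at different levels.

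A bound at every level is impossible. For a single neuron with $w=(1,\sum_j2^{-j!})$, the error decays faster than any power of $h$ along $b=j!$.

## 4 EXACT DILATIONS AND MATCHING UPPER BOUNDS

**Theorem 3 (Independent SR approaches the floor).** *Let $2\le k\le d$ and $\alpha<\kappa_k$. There is one infinite sequence of neurons with bounded parameters whose initial segments form a teacher family with*
$$J_{\rm SR}\le Ch^\alpha\qquad\text{for all dyadic }h\le\tfrac12\text{ and all }m\ge h^{2-\kappa_k}.$$
*Its kink measure is nonzero and has a bounded density on the lines of a $k$-dimensional coordinate subspace. No scalar is dyadic, and no two hidden vectors are parallel.*

We construct a limiting measure here and sample it in Appendix A5. Appending zero coordinates reduces the construction to $k=d$. Put $n=d-1$.

Let $P_b$ act on measures by product SR of the hidden vector, so that the mean rounded function is $f_{P_b\nu}$. The operator $P_b$ contracts total variation, preserves $\int w\,d\nu$, and fixes measures on $h\mathbb Z^d$. It is dual to multilinear interpolation on nested grids. Hence $P_bP_{b'}=P_b$ for $b'\ge b$.

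**A target that avoids the strips.** Fix $\eta\in(0,1)$, and let $\langle y\rangle$ denote the distance from $y$ to $\mathbb Z$. For small $\gamma>0$, the set
$$D=\{u\in[1,2]^n:\ \langle\xi^\top u\rangle\ge\gamma|\xi|^{-n-\eta}\ \text{ for all }\xi\in\mathbb Z^n\setminus\{0\}\}$$
has positive volume, because each $\xi$ excludes volume $2\gamma|\xi|^{-n-\eta}$. Let $\rho=\mathbf 1_D$. Choose $0\le\chi\in C_c^\infty(1,2)$ with integral one, and set
$$\phi[g](\lambda u,\lambda)=g(u)\chi(\lambda)\lambda^{-d},\qquad \nu_0=\phi[\rho]\,dw,\qquad \omega=\frac{1-\eta/2}{n+2\eta},\qquad \beta=\frac{\eta}{n+1+\eta}.$$
Then $f_{\nu_0}=\int_D\sigma_{(u,1)}\,du$.

**Lemma 4 (Diophantine quadrature).** *For all large $b$, there is a measure $a_b$ on the grid points of $\{\lambda(u,1):1\le\lambda\le2,\ u\in[\frac12,3]^n\}$ such that*
$$\|f_{a_b}-f_{\nu_0}\|_2\le Ch^{(1+\omega)\tau},\qquad \|a_b-P_b\nu_0\|_{\rm TV}\le Ch^{\beta/4}.$$

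**Long moves from short edges.** Let $\mathcal C=[0,12]^d$. For a grid edge in $\mathcal C$, write $\Delta_{v,i}=\delta_{v+he_i}-\delta_v$. A level-$b$ *flow* is a sum $\sum x_{v,i}\Delta_{v,i}$, and its *size* is $\sum|x_{v,i}|$. It is *balanced* if $\sum_vx_{v,i}=0$ for every $i$.

Moving mass across a unit distance ordinarily takes $1/h$ edges. Near a ray, exact dilations by fractions with small denominators reduce this cost to $h^{-\varepsilon}$. The next lemma states this in dual form.

**Lemma 5 (Approximate homogeneity).** *Let $G$ be positively one-homogeneous, with increments of modulus at most one on all level-$b$ edges in $\mathcal C$. Let $IG$ be its multilinear interpolant. For each $\varepsilon>0$ and all $h\le h_0(\varepsilon)$,*
$$|IG(\lambda y)-\lambda\,IG(y)|\le C_\varepsilon h^{-\varepsilon}\qquad\big(y\in[0,6]^d,\ \tfrac12\le\lambda\le1\big).$$

**Lemma 6 (A small correcting flow).** *There is $c>0$ such that, for all large $b$, some level-$b$ flow of size at most $Ch^c$ has function exactly $f_{a_b}-f_{P_b\nu_0}$.*

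**Prescribing the bias at every level.** The measures $\delta_w$ and $2\delta_{w/2}$ have the same function but round differently. Superpositions of their differences can supply all the correcting flows at once.

**Lemma 7 (Prescribed bias of the zero function).** *For $b\ge b_0$, let $c_b$ be a balanced level-$b$ flow of size $x_b$, with $\sum_b b\,x_b<\infty$. There is a finite signed measure $z$ on $\mathcal C$ such that*
$$f_z=0,\qquad f_{P_bz}=f_{c_b}\quad\text{for every }b\ge b_0 .$$

Appendices A2–A4 prove these lemmas. To combine them, let $\sum x_{v,i}\Delta_{v,i}$ be the flow from Lemma 6, and put $M_i=h\sum_vx_{v,i}$. Comparing odd parts gives $M=\int w\,d(a_b-\nu_0)$. Thus $|M|\le Ch^{(1+\omega)\tau}$ by (1) and Lemma 4. The flows $c_b=\sum x_{v,i}(\Delta_{v,i}-\Delta_{0,i})$ are balanced and have size $O(2^{-cb})$. Take $z$ from Lemma 7 and set $\nu_1=\nu_0+z$. Then $\bar\nu_1=\bar\nu_0$, and for large $b$,
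$$f_{P_b\nu_1}-f_{\nu_1}=f_{a_b}-f_{\nu_0}-\sum_iM_i\sigma_{e_i}.$$
After enlarging $C$, we obtain at every level
$$\|f_{P_b\nu_1}-f_{\nu_1}\|_2^2\le Ch^{(1+\omega)(d+2)}.\tag{2}$$
The exponent tends to $\kappa_d$ as $\eta\downarrow0$.

## 5 CONSEQUENCES AND SCOPE

**Dimension three.** Limits whose kink measure has a density on a rational plane, as in Anonymous (2027), can have any exponent below $8$. None has loss $O(h^8\log^3(1/h))$. For a density on all of $\mathbb P$, the corresponding threshold is $15/2$.

**Teachers sampled from a density.** The measure $z$ consists of dyadic atoms. For $L_*$ and $k=d$, these can be avoided. For each level and each coefficient $x_{v,i}$ in Lemma 6, add positive and negative neurons, each of mass $|x_{v,i}|$, uniformly on a cell containing that edge. The total added mass is finite. At that level, send the two signs to opposite ends of the edge so as to produce $x_{v,i}\Delta_{v,i}$. Use SR in all other cases. This legal but biased rule has mean $f_{a_b}$. Sampling neurons together with their labels, as in Appendix A5.1, gives $L_*=O(h^\alpha)$ for any prescribed $\alpha<\kappa_d$.

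**Scope and conclusions.** Neither the quartic order nor the logarithmic gap is a limit of fixed-endpoint rounding. The limiting exponent is $\kappa^*$, and it is the same for all four losses. The attaining teachers are designed and signed, so the theorems give no upper bound for trained networks. The examples in Theorem 1(b) use small neurons on rational rays, and they lack the uniform endpoint gap of the earlier family. We do not determine the least sufficient width or the sharp subpolynomial factor at $\kappa^*$. It also remains open whether unbiased laws can approach $\kappa_d$ when the neurons are sampled from a density.

## AI USE STATEMENT

An AI system developed and wrote this paper. The proofs have not been formally verified or independently reviewed. No claim relies on numerical computation.

## A1 IRRATIONAL DIRECTIONS: COMPLETE LOWER-BOUND PROOF

This appendix proves Theorem 2. Write $\mu=\bar\nu=\mu^+-\mu^-$, $n=k-1$, and $\kappa=\kappa_k=(n+1)(n+3)/n$. We use two classical results.

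* *Differentiation of measures* (Mattila, 1995, Chapter 2). For finite positive measures $\lambda_1,\lambda_2$, the ratio $\lambda_1(B(\theta,r))/\lambda_2(B(\theta,r))$ converges $\lambda_2$-almost everywhere, as $r\to0$, to the density of the absolutely continuous part of $\lambda_1$.
* *Khintchine–Groshev* (see Beresnevich and Velani, 2010). If $\psi$ is decreasing and $\sum_q q^{n-1}\psi(q)=\infty$, then for almost every $u\in\mathbb R^n$ infinitely many $\xi\in\mathbb Z^n$ satisfy $\langle\xi^\top u\rangle<\psi(|\xi|_\infty)$.

### A1.1 Removing signed cancellation

There are countably many rational subspaces. Hence some rational $V$ of dimension $k$ has $|\mu|(V^\circ)>0$, where $V^\circ$ is the set of rank-$k$ lines in $V$. For part (b), use the given $V$, noting that $V^\circ$ has full volume in $\mathbb P(V)$. The restriction of $\mu$ to $\mathbb P(V)$ either has a nonzero absolutely continuous part (case I) or is singular (case II).

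Replace $\nu$ by $-\nu$ if necessary. Differentiation and Egorov's theorem give $r_0>0$ and a Borel set $F\subset V^\circ$ with $\mu^+(F)>0$ such that
$$\mu^-(B(\theta,r))\le\tfrac12\mu^+(B(\theta,r)),\qquad \mu^+(B(\theta,r))\ge\vartheta(r)r^n\qquad(\theta\in F,\ r\le r_0).\tag{3}$$
In case I, $\vartheta$ is a positive constant, and $F$ can avoid any prescribed set of volume zero. In case II, $\vartheta(r)\to\infty$ as $r\to0$.

### A1.2 Empty balls force error

Let $\Gamma_b$ be the set of lines spanned by nonzero $v\in\mathbb Z^d$ with $|v|\le R2^b$. Put $d_b(\theta)=\operatorname{dist}(\theta,\Gamma_b)$. This function is one-Lipschitz, positive on $F$, and at most $C2^{-b}$. We claim that, for large $b$,
$$E_b\ge c\int_Fd_b(\theta)^3\,\mu^+\big(B(\theta,d_b(\theta)/20)\big)\,d\mu^+(\theta).\tag{4}$$

Choose a maximal family of points $\theta_i\in F$ with disjoint balls $B(\theta_i,r_i/4)$, where $r_i=d_b(\theta_i)/10$. By maximality and the Lipschitz property, the balls $B(\theta_i,r_i)$ cover $F$. The balls $B(\theta_i,3r_i)$ miss $\Gamma_b$. Any two of them that intersect have comparable radii, so their overlap is bounded.

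Let $\psi_i$ be a rescaled smooth bump, radially nonincreasing, equal to one on $B(\theta_i,2r_i)$ and supported in $B(\theta_i,3r_i)$. Put $\mu_i=\mu^+(B(\theta_i,2r_i))$. The superlevel sets of $\psi_i$ are balls centered at $\theta_i$. Thus (3) and scaling give
$$\int\psi_i\,d\mu\ge\mu_i/2,\qquad \|\psi_i\|_{H^\tau}^2\le Cr_i^{d-1-2\tau}=Cr_i^{-3}.$$

For a finite subfamily, set $G=\sum\mu_ir_i^3\psi_i$ and $Z=\sum\mu_i^2r_i^3$. Then $\int G\,d\mu\ge Z/2$ and $\|G\|^2_{H^\tau}\le CZ$. To see the second bound, express the norm through derivatives and, when $\tau$ is fractional, the Gagliardo double integral. Only boundedly many summands are nonzero at any point or pair of points, so Cauchy–Schwarz applies.

Since $G$ vanishes on $\Gamma_b$, it annihilates the kink measure of every competitor in $E_b$. By (1), $E_b\ge cZ$. For $\theta\in B(\theta_i,r_i)$ we have $d_b(\theta)\le11r_i$ and $B(\theta,d_b(\theta)/20)\subset B(\theta_i,2r_i)$. Exhausting the family proves (4).

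Put $t_b=2^{b(n+1)/n}d_b$ and $\vartheta_b=\inf_{r\le C2^{-b}}\vartheta(r)$. Equations (3) and (4) give
$$2^{b\kappa}E_b\ge c\,\vartheta_b\int_Ft_b^{\,n+3}\,d\mu^+.\tag{5}$$

### A1.3 Small linear forms produce empty balls

Let $\Lambda=V\cap\mathbb Z^d$, with dual lattice $\Lambda^*\subset V$. Represent $\theta\in V^\circ$ by a unit vector. For nonzero $\xi\in\Lambda^*$, the number $\epsilon=|\xi^\top\theta|$ is positive because $\theta$ has rank $k$. When $\epsilon$ is small, let $b$ be the largest integer with $R2^b\epsilon\le\frac12$, so that $\epsilon\asymp2^{-b}$.

Consider a nonzero $v\in\mathbb Z^d$ with $|v|\le R2^b$. If $v\in V$, then $|\xi^\top v|/|v|$ is either zero or at least $2\epsilon$. Its line is therefore at distance at least $\epsilon/|\xi|$ from $\theta$. If $v\notin V$, rationality of $V$ gives $\operatorname{dist}(v,V)\ge c$, so its line is at distance at least $c2^{-b}$. Since $|\xi|$ is bounded below, both cases yield
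$$t_b(\theta)^n\ge c\,2^b|\xi|^{-n}.\tag{6}$$

**Case I.** Apply Khintchine–Groshev in a basis of $\Lambda$. We may assume that every $\theta\in F$ has infinitely many $\xi$ with
$$\epsilon|\xi|^n\le C_\theta/(\log|\xi|\,\log\log|\xi|).$$
At the corresponding levels, (6) gives $t_b(\theta)^n\ge c_\theta\,b\log b$. This follows from the last display when $|\xi|^n\ge2^{b/2}$, and directly from (6) otherwise. Hence $\sum_b(b\log b)^{-1-3/n}t_b^{n+3}$ diverges everywhere on $F$. By (5) and Tonelli's theorem,
$$\sum_b(b\log b)^{-1-3/n}\,2^{b\kappa}E_b=\infty .$$
A bound $2^{b\kappa}E_b\le Cb^{3/n}$ would make this series converge. This proves (b), and also (a) in case I.

**Case II.** For each large $j$ and each $\theta\in F$, Minkowski's convex body theorem gives a nonzero $\xi\in\Lambda^*$ with $|\xi|\le C2^{j/n}$ and $\epsilon\le2^{-j}/(2R)$. Its level satisfies $b\ge j$, and (6) gives $t_b(\theta)^{n+3}\ge c2^{b-j}$. These constants are uniform in $\theta$ and $j$. By (5),
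$$\sum_{b\ge j}2^{j-b}\,2^{b\kappa}E_b\ge c\,\vartheta_j\,\mu^+(F)\longrightarrow\infty .$$
Thus $2^{b\kappa}E_b$ is unbounded. □

## A2 DIOPHANTINE QUADRATURE: COMPLETE PROOF

This appendix proves Lemma 4, with $n=d-1$. For a measure $a$ on the region in that lemma, let $a^\flat$ be the image of $\lambda\,da$ under $\lambda(u,1)\mapsto u$. In this chart, (1) gives $\|f_a\|_2\le C\|a^\flat\|_{H^{-\tau}(\mathbb R^n)}$. Also $\nu_0^\flat=\rho$.

Choose a smooth $\varphi$ supported in the unit ball, with integral one and vanishing moments of orders $1,\dots,\lceil\tau\rceil$. Write $\varphi_r=r^{-n}\varphi(\cdot/r)$ and $\rho_r=\rho*\varphi_r$. Set
$$N=1/h,\qquad K=N^{1/(n+2\eta)},\qquad r=\frac{K^{\eta/2}}{NK}=h^{1+\omega},$$
$$a_b[g]=h^d\sum_{v\in h\mathbb Z^d}\phi[g](v)\,\delta_v,\qquad a_b=a_b[\rho_r].$$

### A2.1 The distribution of grid directions

We have $a_b[g]^\flat=g\Sigma$, where Poisson summation gives
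$$\Sigma=\sum_qh\chi(qh)\,q^{-n}\sum_{p\in\mathbb Z^n}\delta_{p/q}=\sum_{\xi\in\mathbb Z^n}W(\xi^\top u),\qquad W(y)=h\sum_q\chi(qh)e^{2\pi\mathrm iqy}.$$
Since $\chi$ is smooth, $W(0)=1+O(h^A)$ and $|W(y)|\le C_A(1+N\langle y\rangle)^{-A}$ for every $A$.

The positive periodic measure $\Sigma$ has Fourier coefficients $\widehat\Sigma(\zeta)=h\sum_{q\mid\zeta}\chi(qh)$. For $N<q,q'<2N$, the number of nonzero $\zeta\in\mathbb Z^n$ with $|\zeta|\le T$ that are divisible by both is at most
$$C\big(T/\operatorname{lcm}(q,q')\big)^n\le C(T/N)^n\gcd(q,q')/N .$$
These greatest common divisors sum to $O(N^2\log N)$. Since $hK^n\log N=K^{-2\eta}\log N$ is bounded,
$$\sum_{0<|\zeta|\le T}\widehat\Sigma(\zeta)^2\le Ch(T/N)^n\log N\le C\Big(\frac T{NK}\Big)^n.\tag{7}$$

### A2.2 The function error

The moment conditions give $|1-\widehat\varphi(y)|\le C|y|^\tau$. Hence $\|W(0)\rho_r-\rho\|_{H^{-\tau}}\le Cr^\tau$, which handles $\xi=0$.

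For $0<|\xi|\le K$ and $u\in\operatorname{supp}\rho_r$,
$$N\langle\xi^\top u\rangle\ge N(\gamma K^{-n-\eta}-Kr)=\gamma K^\eta-K^{\eta/2}.$$
These terms therefore contribute $O(h^A)$ in total, for every $A$.

The sum over $|\xi|>K$ has Fourier coefficients between zero and $\widehat\Sigma(\zeta)$, and they vanish for $|\zeta|\le NK$. Split it into blocks $\Sigma_T$ with frequencies $T<|\zeta|\le2T$, where $T=2^jNK$ and $j\ge0$. By (7), $\|\rho_r\Sigma_T\|_{L^2}\le C2^{jn/2}$. At frequencies of modulus at most $T/2$, the Fourier transform of $\rho_r\Sigma_T$ is bounded by $C_AT^n(rT)^{-A}$. This decays faster than every power of $T$, since $rT=2^jK^{\eta/2}\ge T^c$. Thus $\|\rho_r\Sigma_T\|_{H^{-\tau}}\le CT^{-\tau}2^{jn/2}$. As $\tau>n/2$, these bounds sum to $C(NK)^{-\tau}\le Cr^\tau$. Altogether,
$$\|a_b^\flat-\rho\|_{H^{-\tau}}\le Cr^\tau,\tag{8}$$
which proves the first assertion.

### A2.3 The total variation error

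Summing the effect of a translation over the excluded strips gives, for $|y|\le1$,
$$\|\rho(\cdot+y)-\rho\|_{L^1}\le C|y|+C\sum_{\xi\ne0}\min\{|\xi|^{-n-\eta},|\xi||y|\}\le C|y|^\beta .$$
Put $g=\rho_{\sqrt h}$ and $g'=g*\varphi_r$. Then $\|\rho-g\|_{L^2}\le Ch^{\beta/4}$ and $\|\rho-g'\|_{L^1}\le Ch^{\beta/2}$.

Take an even, smooth, compactly supported $\Phi\ge|\varphi|$, and put $\Phi_r=r^{-n}\Phi(\cdot/r)$. By (7) and $rNK\ge1$, the function $\Phi_r*\Sigma$ has bounded $L^2$ norm on each unit cube. Therefore
$$\|a_b-a_b[g']\|_{\rm TV}\le\int|\rho_r-g'|\,d\Sigma\le\int|\rho-g|\,(\Phi_r*\Sigma)\,du\le Ch^{\beta/4}.$$
The function $\phi[g']$ has bounded support and Lipschitz constant $O(h^{-1/2})$. Hence $a_b[g']$ is within $C\sqrt h$ of $P_b(\phi[g']\,dw)$ in total variation. By contraction, the latter measure is within $Ch^{\beta/2}$ of $P_b\nu_0$. Adding the three bounds proves the second assertion. □

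## A3 EXACT DILATIONS: COMPLETE FLOW PROOF

### A3.1 Proof of Lemma 5

On $\mathcal C$, the function $IG$ is $1/h$-Lipschitz in the $\ell^1$ norm, and $IG(0)=0$. Let $p,q$ be positive integers with $y,\ py/q\in\mathcal C$. Put $v=h\lfloor y/(qh)\rfloor$ coordinatewise. Then $qv$ and $pv$ are grid points of $\mathcal C$, within $\ell^1$ distance $dqh$ of $y$ and $dph$ of $py/q$, respectively. Since $G(pv)=(p/q)G(qv)$,
$$\Big|IG\Big(\frac pq\,y\Big)-\frac pq\,IG(y)\Big|\le2dp.\tag{9}$$

It remains to approximate $\lambda$ by a short product of simple fractions. Fix an integer $j_0>2/\varepsilon$ and let $Q=\lceil h^{-1/j_0}\rceil$. Constants may depend on $j_0$. For $1\le j\le j_0$, define
$$\ell_j=\Big|\sum_{i=0}^j(-1)^i\binom ji\log(Q+i)\Big|.$$
The mean value theorem for finite differences gives $\ell_j\asymp Q^{-j}$. Also, $\ell_j$ is a sum of $2^{j-1}$ terms $\pm\log\frac{Q+i+1}{Q+i}$ with $0\le i<j$. Successive division with remainder gives
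$$-\log\lambda=\sum_{j\le j_0}n_j\ell_j+O(h),\qquad n_j\in\mathbb Z,\quad 0\le n_j\le CQ .$$

Thus $\lambda$ is within $O(h)$ of a product of $O(Q)$ fractions with numerators at most $Q+j_0$. Multiply them one block $e^{-\ell_j}$ at a time. Every partial product $t$ stays within a factor $\exp(2^{j_0}/Q)$ of $[\lambda,1]$, and so lies in $[\frac13,2]$ for small $h$. In particular, $ty\in\mathcal C$.

By (9), each fraction changes $IG(ty)/t$ by $O(Q)$. The final discrepancy $O(h)$ in $t$ costs $O(1)$, by the Lipschitz bound and $|IG|\le C/h$. The total is $O(Q^2)=O(h^{-\varepsilon})$. □

### A3.2 Proof of Lemma 6

Let $\pi=a_b-P_b\nu_0$. For large $b$, it is supported on grid points of the region in Lemma 4. Since $\sigma_0=0$, the functions of the edges $\Delta_{v,i}$ span all grid ridges in $\mathcal C$. By linear programming duality, the least size of a flow with function $f_\pi$ is $\sup_G\int G\,d\pi$. The supremum runs over functions $G(w)=\mathbb E[\sigma_w(X)\psi(X)]$, with $\psi\in L^2$, whose edge increments have modulus at most one.

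Each such $G$ satisfies Lemma 5. Take $\varepsilon=\beta/8$ and put $g(u)=IG(u,1)$. Mollify $g$ at scale $h^{1-\varepsilon}$, then multiply by a fixed smooth cutoff that equals one on $[\frac12,3]^n$ and is supported in $[\frac14,4]^n$. Call the result $\widetilde g$. Both $|g|$ and its Lipschitz constant are $O(1/h)$. Hence
$$|\widetilde g-g|\le Ch^{-\varepsilon}\ \text{ on }[\tfrac12,3]^n,\qquad |\nabla^j\widetilde g|\le C_jh^{-j+\varepsilon(j-1)}\quad(j\ge1).$$
Interpolation between integer orders gives $\|\widetilde g\|_{H^\tau}\le Ch^{-\tau}$.

Set $\widetilde G(\lambda u,\lambda)=\lambda\widetilde g(u)$. Lemma 5, applied at $v$ with dilation $1/v_d$, gives $|G(v)-\widetilde G(v)|\le Ch^{-\varepsilon}$ on $\operatorname{supp}\pi$. Now write
$$\int G\,d\pi=\int(G-\widetilde G)\,d\pi+\int\widetilde G\,d(a_b-\nu_0)+\int\widetilde G\,d(\nu_0-P_b\nu_0).$$
The first term is $O(h^{\beta/4-\varepsilon})$ by Lemma 4. The second is $O(r^\tau h^{-\tau})=O(h^{\omega\tau})$ by (8). For the third, unbiasedness removes the linear Taylor term and leaves $O(h^2\cdot h^{-2+\varepsilon})$. The lemma follows with $c=\min\{\beta/8,\omega\tau\}$. □

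## A4 PRESCRIBED BIAS: COMPLETE PROOF

This appendix proves Lemma 7. The operator $P_b$ maps a level-$(b+1)$ edge in direction $i$ to one half of an average of level-$b$ edges in direction $i$. The base point is rounded down in coordinate $i$ and by SR in the other coordinates. Consequently
$$y_b=c_b-P_bc_{b+1}$$
is a balanced level-$b$ flow of size at most $x_b+x_{b+1}$.

Define $H\delta_w=2\delta_{w/2}$ and extend linearly. Homogeneity gives $f_{Ha}=f_a$. Put $T=P_bH$. By the preceding description, $T\Delta_{v,i}=\mathbb E\Delta_{v',i}$ for a random grid point $v'\ge0$ with $\mathbb E|v'|_1\le|v|_1/2$. A nonzero grid point has norm at least $h$. By Markov's inequality, the base point after $j$ iterations is therefore nonzero with probability at most $12d\,2^{b-j}$.

Because $y_b$ is balanced, we may subtract $\Delta_{0,i}$ from each $T^j\Delta_{v,i}$ without changing $T^jy_b$. This gives
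$$\|T^jy_b\|_{\rm TV}\le4(x_b+x_{b+1})\min\{1,\,12d\,2^{b-j}\}.$$
We can therefore define
$$z_b=(\mathrm{Id}-H)\sum_{j\ge0}T^jy_b,\qquad \|z_b\|_{\rm TV}\le Cb\,(x_b+x_{b+1}).$$
This measure lives on the level-$(b+1)$ grid in $\mathcal C$, and it satisfies
$$f_{z_b}=0,\qquad P_bz_b=(\mathrm{Id}-T)\sum_{j\ge0}T^jy_b=y_b .$$

The series $z=\sum_{b\ge b_0}z_b$ converges in total variation, so $f_z=0$. Fix $b\ge b_0$. For $b'<b$, we have $P_bz_{b'}=z_{b'}$, whose function is zero. For $b'\ge b$,
$$P_bz_{b'}=P_by_{b'}=P_bc_{b'}-P_bc_{b'+1}.$$
These terms telescope to $c_b$, since $\|c_{b'}\|_{\rm TV}\to0$. Hence $f_{P_bz}=f_{c_b}$. □

## A5 FINITE TEACHERS AND THE FULL EXPONENT RANGE

### A5.1 One sequence for all widths and steps

Let $\nu$ be a finite signed measure of bounded support. An atom at the origin affects no function, so we may add one to make $S=\|\nu\|_{\rm TV}$ irrational. Draw $w_j$ independently from $|\nu|/S$, and put $s_j=S\,(d\nu/d|\nu|)(w_j)\in\{\pm S\}$. Then $f_m\to f_\nu$ almost surely.

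At level $b$, the neurons' mean SR errors are independent elements of $L^2$, each of norm $O(h)$. Their common expectation is $B_b=f_{P_b\nu}-f_\nu$. Let $Z_{m,b}$ be the distance from the average of the first $m$ errors to $B_b$. Then $\mathbb EZ_{m,b}\le Ch/\sqrt m$, and changing one neuron changes $Z_{m,b}$ by $O(h/m)$. The bounded differences inequality (McDiarmid, 1989) gives
$$\Pr\{Z_{m,b}^2>Ch^2\log(2mb)/m\}\le(2mb)^{-2}.$$
These probabilities sum to less than one. Fix a sample for which none of the events occurs. We also require the strong law for $f_m$ and for the countably many averages used in A5.2.

Now move each $w_j$ by at most $2^{-j}$, so that no coordinate is dyadic and no two vectors are parallel. Two scalars $t,t'$ rounded with the same $U$ have results that differ by $|t-t'|$ in mean absolute value. This has two consequences.

* The perturbation changes $f_m$ by $O(1/m)$. It also changes by $O(1/m)$ the mean of any rule specified by a joint law of the variables $U$.
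* Under any law with SR marginals, neuron $j$ lands outside the endpoint set of its unperturbed vector with probability at most $d2^{-j}/h$.

Independent neurons contribute variance $O(h^2/m)$. Therefore
$$J_{\rm SR}\le C\Big(\|B_b\|_2^2+\frac{h^2\log(2mb)}m+\frac1{m^2}\Big).$$
Take $\nu=\nu_1$, constructed in dimension $k$ with the exponent in (2) at least $\alpha$. For $m\ge h^{2-\kappa_k}$, the last two terms are $O(h^{\kappa_k}\log(1/h))=O(h^\alpha)$. This proves Theorem 3. Together with Theorem 2(a), it proves Theorem 1(a). □

### A5.2 Proof of Theorem 1(b)

**Necessity.** The inequality $J_{\rm scalar}\le J_P$ gives $\alpha_P\le\alpha_S$, and part (a) gives $\alpha_S<\kappa^*$.

For the remaining inequality, pass to widths along which $m^{-1}\sum_js_j\delta_{w_j}$ converges weakly to some $\nu$. Along them, $J_{\rm SR}\to\|f_{P_b\nu}-f_\nu\|_2^2$ at each level. The local mean error $f_{P_b\delta_w}-\sigma_w$ is zero when $w=0$. Otherwise it is bounded by $\sqrt d\,h|X|$ and vanishes unless $|w^\top X|\le\sqrt d\,h|X|$. Dominated convergence gives $\|f_{P_b\nu}-f_\nu\|_2=o(h)$. Hence $\alpha_P>2$.

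**Construction.** Let $2<\alpha_P\le\alpha_S<\kappa^*$. Choose $k$ with $\kappa_k=\kappa^*$, and take $\nu_1$ with exponent at least $\alpha_S$ in (2). This measure and all its endpoints lie in the nonnegative orthant. Put $(\alpha_1,\alpha_2)=(\alpha_P,\alpha_S)$ and
$$p_1=-e_1+e_2,\qquad p_2=-e_1+2e_2,\qquad \pi_i=\sum_{j\ge1}2^{-j(\alpha_i-2)/2}\big(\delta_{2^{-j}p_i}-2^{-j}\delta_{p_i}\big).$$
Both $\pi_i$ are finite and have zero function. Sample $\nu=\nu_1+\pi_1+\pi_2$ as in A5.1. The resulting family has kink measure $\bar\nu_0$, so it is irrational. At each fixed level, the effects of sampling and perturbation vanish as $m\to\infty$, as does the variance of independent neurons.

At level $b$, the only off-grid atoms of $\pi_i$ are the points $thp_i$ with $t=2^{b-j}\le\frac12$. Their total mass is $O(h^{\alpha_i/2-1})$, and their endpoints lie in $h\{0,-e_1,e_2,p_1\}$.

**Upper bounds.** The mean error of $\pi_i$ has norm $O(h^{\alpha_i/2})$. Independent SR therefore gives $J_P=O(h^{\alpha_P})$.

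For the neurons drawn from $\pi_1$, instead round the first two coordinates with $1-U$ and $U$. This preserves scalar marginals. It sends $thp_1$ to $hp_1$ with probability $t$ and to zero otherwise. The mean error of $\pi_1$ disappears, so $J_{\rm scalar}=O(h^{\alpha_S})$.

**Lower bounds.** Let $G_i$ be even, one-homogeneous and smooth away from zero. Take it supported in a narrow double cone around $p_i$, with $G_i(p_i)=1$. By (1), $|\int G_i\,da|\le C\operatorname{dist}(f_a,\mathcal A)$ for every measure $a$. By Jensen's inequality, it suffices to bound the mean change in $\int G_i$ from below.

The function $G_2$ vanishes on the nonnegative orthant, on the line of $p_1$, and at every endpoint of an off-grid hidden vector. On-grid hidden vectors contribute no mean change, because their outputs are unbiased. Under every law with SR marginals, the mean change in $\int G_2$ therefore tends to
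$$-\sum_{j>b}2^{-j(\alpha_S-2)/2}\,2^{-j}=-\sum_{j>b}2^{-j\alpha_S/2}.$$
The convergence is uniform over such laws, by the second perturbation estimate in A5.1. Thus $J_{\rm scalar}=\Omega(h^{\alpha_S})$. This also bounds $J_P$ from below when $\alpha_P=\alpha_S$.

Suppose finally that $\alpha_P<\alpha_S$. Product SR sends $thp_1$ to $hp_1$ with probability $t^2$, and $G_1$ vanishes at its other endpoints. Hence $\pi_1$ changes the mean of $\int G_1$ by
$$-\sum_{j>b}2^{-j\alpha_P/2}(1-2^{b-j}),$$
whose modulus is comparable to $h^{\alpha_P/2}$. The measures $\nu_1$ and $\pi_2$ contribute only $O(h^{\alpha_S/2})$. All laws defining $J_P$ share this mean, so $J_P=\Omega(h^{\alpha_P})$.

The lower bounds hold after affine correction, and the upper bounds use none. This completes the proof of Theorem 1. □
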